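# A sharp threshold between equilibrium and chaos for kernels generated by stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium kernel (DEK) records the inner products of features fitted by stochastic gradient descent (SGD) in a high dimensional latent variable model. Its convergence has been known only under a contraction hypothesis, for one step size, and for a vanishing ratio $\delta$ of batch size to dimension. We determine exactly when convergence is guaranteed, for every step size and every $\delta$. There is an explicit threshold $\delta_*$ that does not depend on the likelihood, the link function or the data. If $\delta\le\delta_*$, every bounded kernel sequence on distinguishable inputs converges, however nonconvex the loss. If $\delta>\delta_*$, there are smooth links giving attracting cycles of any period, and smooth links giving chaos. At the step size of the original DEK, $\delta_*\approx2.6505$. Up to the threshold, and under a confinement condition, finite dimensional SGD spends almost all of its time near equilibrium kernels over arbitrarily long runs. The same dichotomy holds for the error of mini-batch SGD in Gaussian linear regression with an arbitrary loss, where the threshold is about $4.4995$ samples per dimension.

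## 1 Kernel recursions, stochastic gradients and equilibrium

An infinitely wide neural network propagates a kernel from one layer to the next (Poole et al., 2016; Daniely et al., 2016). An equilibrium model has no last layer (Bai et al., 2019), so its kernel is the limit of such a recursion. Existence of the limit is usually secured by making the weights small enough for the recursion to contract (Hayou et al., 2019; Gao et al., 2023).

Anonymous (n.d.), which we call the DEK paper, obtained such recursions from statistical estimation. It fits a feature vector to each input by SGD in an exponential family model, and shows that the inner products follow a deterministic rule in high dimension. It asks whether such a rule exists, whether it has a closed form, and whether it converges. The first two questions are answered in one scaling regime. The third is answered on the hypothesis that the rule is a contraction, and that hypothesis is left open for the ReLU link used in the experiments.

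The third question is also one about optimisation. Gradient descent with a large step can cycle or become chaotic (Kong & Tao, 2020; Chen et al., 2023; Meng et al., 2024). Sampling noise changes the conditions for stability, but the exact conditions that we know of concern quadratic losses or local expansions (Paquette et al., 2021; Agarwala & Pennington, 2024; Schmid & Murray, 2026). We ask how much sampling noise is needed to exclude persistent oscillation for all losses at once.

### 1.1 Our contribution: the exact range in which equilibrium is guaranteed

**Updates in feature space.** Each input $X_i$, $1\le i\le N$, has data $y_{1i},\dots,y_{di}$ and a feature $\psi_i\in\mathbb R^m$. At every step we draw fresh independent standard Gaussian vectors $v_1,\dots,v_d\in\mathbb R^m$, shared by all inputs. We then take a gradient step of size $\eta\sqrt{d/m}$ on the objective of the DEK paper,

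$$\frac1d\sum_{k=1}^d\ell(y_{ki},v_k^\top\psi_i)+\frac\lambda2\sqrt{\frac md}\,\|\psi_i\|^2 ,$$

where $\eta>0$ and $\lambda\ge0$. With $a=1-\eta\lambda$ and the *score* $g=\eta\,\partial_z\ell$, the step is

$$\psi_i^{(t+1)}=a\,\psi_i^{(t)}-\frac1{\sqrt{dm}}\sum_{k=1}^d g\big(y_{ki},v_k^\top\psi_i^{(t)}\big)\,v_k. \tag{1}$$

Thus $d$ is the batch size.

**Updates in kernel space.** Let $\overline\Psi^{(t)}$ be the Gram matrix of the features. The DEK $\Psi^{(t)}$ is its limit as $m,d\to\infty$ with $d/m\to\delta$. The DEK paper treats the point $a=0$, $\delta=0$.

**Contributions.** Let $Z$ be a standard Gaussian. Define $\delta_*(a)$ as the unique $\delta>\max(0,a^2-1)$ at which

$$\Lambda(a,\delta):=\mathbb E\left[\frac{4\delta Z^2}{(1+\delta-a^2)Z^2+1+\delta+3a^2}\right]=1. \tag{2}$$

**Theorem 5 (informal).** *If $\delta\le\delta_*(a)$, then for every loss the DEK on distinguishable inputs either converges or tends to infinity. If $\delta>\delta_*(a)$, then a Gaussian likelihood with a suitable smooth link produces an attracting cycle of any prescribed period, or chaos.*

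In the worst case over models, the DEK therefore passes directly from guaranteed convergence to chaos. Since $\delta_*(a)>2.65$ for all $a$, every over-parameterised model ($d\le m$) lies on the convergent side. Theorem 7 transfers convergence to finite dimensional SGD, with no restriction on the number of steps.

## 2 Background

### 2.1 Fixed points without contractions

Say that $F:(0,\infty)\to(0,\infty)$ *overshoots* if

$$F(p)\ge p'\quad\text{and}\quad F(p')\le p\qquad\text{for some }p<p'. \tag{3}$$

If a continuous $F$ does not overshoot, each of its orbits has a limit in $[0,\infty]$. This is a variant of the theorem of Coppel (1955) on maps without two-cycles, and we prove it as Lemma 11.

For the opposite behaviour we use the following classical result (Singer, 1978; Guckenheimer, 1979; Misiurewicz, 1981; see de Melo & van Strien, 1993, Chapters II, III and V).

**Theorem 1.** *Let $T$ be a $C^3$ map of a compact interval $J$ with $T''>0$ and negative Schwarzian derivative, that is, $2T'T'''<3(T'')^2$. Suppose that $T$ has an interior critical point, maps each side of it onto $J$, and has slope greater than one at the right endpoint. Then $T$ is topologically conjugate to the full tent map and has an absolutely continuous invariant probability measure. Lebesgue almost every orbit is equidistributed for this measure and has a positive Lyapunov exponent.*

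We call a map *chaotic on $J$* when these conclusions hold.

### 2.2 Exponential families

We follow the parameterisation of the DEK paper and write $y$ for the sufficient statistic. A log partition function $A$ and a nonlinearity $R$, which encodes the link, give

$$\ell(y,z)=A(R(z))-yR(z),\qquad \partial_z\ell(y,z)=\sigma(z)-y\rho(z),$$

where $\sigma=(A\circ R)'$ and $\rho=R'$. The canonical link $R(z)=z$ makes $\ell$ convex in $z$, whereas other links need not. For the Gaussian family, $A(u)=u^2/2$ and $R$ is the inverse link. Our convergence results allow general scores, whether or not they have this form.

### 2.3 Kernels arising from networks and from SGD

Let $Z_1,Z_2$ be jointly Gaussian with mean zero, variance one and correlation $w$. Mehler's formula states that

$$\mathbb E[f_1(Z_1)f_2(Z_2)]=\sum_{k\ge0}\hat f_1(k)\hat f_2(k)\,w^k, \tag{4}$$

where the hats denote orthonormal Hermite coefficients. Daniely et al. (2016) applied it to network kernels. Joudaki & Hofmann (2024) used it to prove global convergence of correlations when the variance is normalised to be constant. Our treatment of correlations follows this line. The threshold itself comes from the variances, which SGD does not hold constant.

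Deterministic recursions for gradient methods with fresh Gaussian batches were derived by Chandrasekher et al. (2021) and Gerbelot et al. (2022). Ben Arous et al. (2022) give continuous time limits for online SGD. Proposition 2 below is a version of these recursions for several inputs, proved by standard Gaussian conditioning. Our contribution is the analysis of its long time behaviour over all losses.

### 2.4 Notation

The set $\mathbb S$ consists of the $N\times N$ positive semidefinite matrices with positive diagonal. The $\mathcal N(0,q)$ density is $\varphi_q$. The variable $Z$ is always independent of the data. Powers of maps denote iterates.

## 3 Main results

We derive the update rule in §3.1 and identify the source of the threshold in §3.2. A special case (§3.3) precedes the main theorem (§3.4). Finite dimensions are treated in §3.5.

### 3.1 Setup

The rows $(y_{k1},\dots,y_{kN})$ are independent copies of a random vector $(Y_1,\dots,Y_N)$, and are independent of the vectors $v_k$. They may be drawn once, as in the DEK paper, or afresh at every step.

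**Assumption 1.** *We have $m,d\to\infty$ and $d/m\to\delta\in[0,\infty)$. The initial features are deterministic, and $\overline\Psi^{(0)}\to\Psi^{(0)}\in\mathbb S$.*

**Assumption 2.** *The score is measurable and $|g(y,z)|\le B(y)e^{C|z|}$, with $\mathbb EB(Y_i)^4<\infty$. No $g(Y_i,Z)$ vanishes almost surely.*

The next assumption says that the data distinguish the inputs. It is needed only off the diagonal.

**Assumption 3.** *For $i\ne j$ and all nonzero reals $r,r'$, the variables $g(Y_i,rZ)$ and $g(Y_j,r'Z)$ are linearly independent in $L^2$.*

For an exponential family it suffices that $\rho$ is not almost everywhere zero and that each pair $(Y_i,Y_j)$ has a nonsingular covariance matrix. To see this, take the conditional variance of a linear relation given $Z$.

Define

$$\mu_i(q)=\mathbb E[Z\,g(Y_i,\sqrt qZ)],\qquad S_i(q)=\mathbb E[g(Y_i,\sqrt qZ)^2],\qquad b_i(q)=a-\sqrt{\delta/q}\;\mu_i(q).$$

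**Proposition 2.** *Under Assumptions 1 and 2, $\overline\Psi^{(t)}\to\Psi^{(t)}=G^t(\Psi^{(0)})$ in probability for every $t$. Here $G:\mathbb S\to\mathbb S$ is the continuous map*

$$G(\Psi)_{ij}=b_i(\Psi_{ii})\,b_j(\Psi_{jj})\,\Psi_{ij}+\mathbb E\big[g(Y_i,U_i)\,g(Y_j,U_j)\big], \tag{5}$$

*where $U\sim\mathcal N(0,\Psi)$ is independent of the data.*

The proof is in Appendix A. At $a=\delta=0$, equation (5) is the rule of the DEK paper. Each diagonal entry evolves separately, under the *diagonal map*

$$F_i(q)=\big(a\sqrt q-\sqrt\delta\,\mu_i(q)\big)^2+S_i(q). \tag{6}$$

The first term comes from the mean gradient and the second from sampling noise.

### 3.2 An alternative view of the step size

Fix an input and drop its index. Put

$$\gamma=\frac{a^2}{1+\delta},\qquad\beta=\frac{a\sqrt\delta}{1+\delta},\qquad\tilde g(y,z)=g(y,z)-\beta z,\qquad W=\tilde g(Y,\sqrt qZ).$$

On substituting $g=\beta z+\tilde g$ in (6), the cross terms cancel and we obtain

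$$F(q)=\gamma q+\tilde F(q),\qquad \tilde F(q)=\delta\,\mathbb E[ZW]^2+\mathbb E[W^2]. \tag{7}$$

A general step size therefore adds a skip connection of weight $\gamma$ to a model with $a=0$.

Suppose $\gamma<1$, and define

$$\kappa=\frac{1+\gamma}{1-\gamma},\qquad \langle W_1,W_2\rangle=\mathbb E\big[(Z^2+2\kappa-1)W_1W_2\big],\qquad h(z)=\frac{z^3-3z}{z^2+2\kappa-1}.$$

Write $\|\cdot\|_\kappa$ for the norm of this inner product, and $h$ for $h(Z)$. Note that $\langle h,Z\rangle=\mathbb E[Z^4-3Z^2]=0$.

**Proposition 3.** *If Assumption 2 holds and $\gamma<1$, then*

$$2q\tilde F'(q)+2\kappa\tilde F(q)=\|W\|_\kappa^2+\frac{\delta}{2\kappa+2}\Big(\langle Z,W\rangle^2-\langle h,W\rangle^2\Big)\ \ge\ (1+\delta)\big(1-\Lambda(a,\delta)\big)\|W\|_\kappa^2. \tag{8}$$

*Equality holds when $W$ is a multiple of $h$.*

The proof is in Appendix B. At a fixed point of $F$, the left side of (8) equals $2q(F'(q)+1)$, so its sign decides whether oscillations about that point grow. The right side is a quadratic form in the score. Its only negative term is the squared third Hermite coefficient, and the threshold is the value of $\delta$ beyond which this term can outweigh the noise.

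### 3.3 The original step size with bounded activations

The DEK paper takes $\eta=1/\lambda$, so that $a=0$. Equation (2) can then be solved explicitly.

**Corollary 4.** *Let $\eta=1/\lambda$ and $N\ge2$. Consider exponential family models with bounded $\sigma$ and $\rho$, with $\rho$ not almost everywhere zero, and with data having finite fourth moments and nonsingular pairwise covariance matrices. The DEK converges for every such model and every $\Psi^{(0)}\in\mathbb S$ if and only if*

$$\delta\ \le\ \frac1{3-4\sqrt{\pi e/2}\;\operatorname{erfc}(1/\sqrt2)}\ \approx\ 2.6505 .$$

This follows from Theorem 5, because each $F_i$ is bounded and $\mathbb E[(1+Z^2)^{-1}]=\sqrt{\pi e/2}\operatorname{erfc}(1/\sqrt2)$.

### 3.4 General case

**Theorem 5.** *Fix $\eta>0$, $\lambda\ge0$ and $\delta\ge0$, and let $a=1-\eta\lambda$.*

*(i) Suppose $\delta\le\delta_*(a)$ and Assumption 2 holds. For every $\Psi^{(0)}\in\mathbb S$, each diagonal entry of $\Psi^{(t)}$ has a limit in $[0,\infty]$. If these limits are finite and Assumption 3 holds, then $\Psi^{(t)}$ converges. If they are also positive, the limit is the unique fixed point of $G$ with that diagonal.*

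*(ii) Suppose $\delta>\delta_*(a)$. Take the Gaussian family and any data with finite fourth moments. For each $n\ge2$ there is an inverse link $R$ for which $F_1$ has an attracting cycle of exact period $n$. There is also an inverse link for which $F_1$ is chaotic on a compact subinterval of $(0,\infty)$. These inverse links can be chosen infinitely differentiable, with $R'$ compactly supported and $R'(0)\neq0$.*

Part (i) is proved in Appendix B and part (ii) in Appendix C. Part (i) includes the critical value of $\delta$, and it does not require the score to be small, monotone or continuous. In part (ii), the inverse link is not monotone. For the chaotic link, the DEK has no limit for almost every $\Psi^{(0)}_{11}$ in the interval.

**Remark 6.** At the original step size, a non-canonical link is necessary for oscillation. Suppose $a\le0$ and $g(y,\cdot)$ is nondecreasing. Then $\mu$ is nonnegative and nondecreasing, and hence so is the first term of (6). Also $2(qS)'=\mathbb E[(Z^2+1)g(Y,\sqrt qZ)^2]>0$. Thus $qF(q)$ is strictly increasing, which excludes (3). Lemmas 11 and 12 then give the conclusions of part (i) for every $\delta$.

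### 3.5 Finite dimensions

Theorem 5 lets the dimension grow before the number of steps. To remove this restriction, we keep the feature norms away from zero and infinity.

**Assumption 4.** *(a) There is a measurable $g_0$ with $|g_0(z)|\le C|z|$ and $|g(y,z)-g_0(z)|\le B(y)$, whose diagonal map $F_0$ satisfies $\limsup_{q\to\infty}F_0(q)/q<1$.*

*(b) The limits $g(y,0\pm)$ exist. Both $\mathbb E[g(Y_i,0)^2]$ and $\mathbb E[g(Y_i,0+)^2+g(Y_i,0-)^2]$ are positive.*

For example, (a) holds with $g_0=0$ when $|a|<1$ and $\sigma,\rho$ are bounded.

**Theorem 7.** *Suppose Assumptions 1–4 hold and $\delta\le\delta_*(a)$. Let $\mathcal E\subset\mathbb S$ be the set of fixed points of $G$. For every sequence of integers $\tau_m\to\infty$ and every $\varepsilon>0$,*

$$\frac1{\tau_m}\sum_{t<\tau_m}\mathbb P\Big(\operatorname{dist}\big(\overline\Psi^{(t)},\mathcal E\big)>\varepsilon\Big)\longrightarrow0. \tag{9}$$

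*If each $F_i$ has only one positive fixed point, then $\mathcal E=\{\Psi\}$ for a single matrix $\Psi$, and $\overline\Psi^{(\tau_m)}\to\Psi$ in probability.*

*Conversely, if $|a|<1$ and $\delta>\delta_*(a)$, then (9) fails for some model satisfying Assumptions 1–4 and some $\tau_m\to\infty$.*

The proof is in Appendix D. Since $\tau_m$ may grow arbitrarily fast, the limits in dimension and in time commute whenever the diagonal fixed points are unique.

## 4 Examples

### 4.1 The ReLU link

The regression experiments of the DEK paper use $a=0$ and $g(y,z)=\lambda^{-1}(z-y)\,\mathrm u(z)$, where $\mathrm u$ is the step function with $\mathrm u(0)=1/2$. The data are $Y_i=\mu_v\operatorname{ReLU}(Q^\top X_i)$ for a standard Gaussian vector $Q$. Suppose that $\mu_v\ne0$, and that the inputs are nonzero and not positive multiples of one another. Then the pairwise covariance matrices are nonsingular, so Assumption 3 holds.

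As a function of the correlation $w$, the entry $G_{ij}$ is the sum of a Lipschitz function and

$$\lambda^{-2}\,\mathbb E[Y_iY_j]\,\frac{\pi-\arccos w}{2\pi}.$$

If $\mathbb E[Y_iY_j]\ne0$, this has infinite slope at $w=1$. Hence $G$ is not a contraction on $\mathbb S$, for any norm or any $\lambda$.

It converges nevertheless. The map $F_i$ is a quadratic in $\sqrt q$, with positive constant term and leading coefficient $(2+\delta)/(4\lambda^2)$. When this coefficient is below one, $F_i$ has exactly one positive fixed point, and Assumption 4 holds with $g_0=\lambda^{-1}\operatorname{ReLU}$. In the original regime $\delta=0$, Theorems 5 and 7 therefore give a unique limiting kernel for every $\lambda^2>1/2$, in either order of limits.

### 4.2 Linear regression with an arbitrary loss

Suppose we observe $v^\top\theta^*+\xi$, where $v\sim\mathcal N(0,I_m)$ and the noise $\xi$ is independent of $v$. Run unregularised SGD with a loss $\ell$ of the residual and $d$ fresh samples per step. The error $\theta^{(t)}-\theta^*$ follows (1) with $a=1$ and $g(\xi,z)=\eta\,\ell'(z-\xi)$. Equation (2) becomes $\mathbb E[Z^2/(Z^2+1+4/\delta)]=1/4$, so $\delta_*(1)\approx4.4995$.

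**Corollary 8.** *Under Assumptions 1 and 2, let $q_t$ be the high dimensional limit of $\|\theta^{(t)}-\theta^*\|^2$. If $\delta\le\delta_*(1)$, then $q_t$ has a limit in $[0,\infty]$ for every loss, noise law and step size. If $\delta>\delta_*(1)$, then for every step size there is a smooth bounded loss for which the noiseless recursion is chaotic on an interval.*

The second statement is Theorem 5(ii) with $Y_1=0$ and $\ell=R^2/2$.

A standard robust loss already oscillates close to this threshold. For the Welsch loss $\ell(z)=1-e^{-z^2/2}$ without noise, (6) gives

$$\frac{F(q)}q=1+k\big(k(1+\omega)-2\big),\qquad k=\frac{\eta\sqrt\delta}{(1+q)^{3/2}},\qquad\omega=\frac{(1+q)^3}{\delta(1+2q)^{3/2}}.$$

Take $\delta=5$ and choose $\eta$ so that $k=128/89$ at $q=3/2$. There $\omega=25/64$, so $3/2$ is a fixed point. Since $k(1+\omega)$ is strictly decreasing in $q$, we have $F(q)>q$ below this point and $F(q)<q$ above it. Moreover,

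$$F'(3/2)=1-\tfrac95k(k-1)-\tfrac98k(2-k)\approx-1.043.$$

So $q_t$ has no limit unless it lands exactly on $3/2$. As $F$ is analytic and nonconstant, this happens for only countably many initial values.

## 5 Conclusion

Whether the DEK is guaranteed to settle is decided by the single Gaussian integral (2). Up to the threshold, sampling noise rules out persistent oscillation for every loss. Immediately beyond it, cycles of all periods and chaos are possible.

The threshold is a worst case over models, and a particular link may converge well above it. Our chaotic links have a bump far from the origin, and their chaotic interval is short, although its length does not depend on the dimension. The proofs use a scalar canonical parameter and fresh isotropic Gaussian vectors that are independent of the data. We leave anisotropic designs, reused vectors and momentum open.

## References

A. Agarwala and J. Pennington. High dimensional analysis reveals conservative sharpening and a stochastic edge of stability. arXiv:2404.19261, 2024.

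Anonymous. Stochastic gradient updates yield deep equilibrium kernels. Manuscript under review, n.d.

S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030, 2022.

K. A. Chandrasekher, A. Pananjady and C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization: a Gaussian process perspective. arXiv:2109.09859, 2021.

X. Chen, K. Balasubramanian, P. Ghosal and B. Agrawalla. From stability to chaos: analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687, 2023.

W. A. Coppel. The solution of equations by iteration. *Proc. Cambridge Philos. Soc.* 51, 1955.

A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

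W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

T. Gao, X. Huo, H. Liu and H. Gao. Wide neural networks as Gaussian processes: lessons from deep equilibrium models. arXiv:2310.10767, 2023.

C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborová. Rigorous dynamical mean field theory for stochastic gradient descent methods. arXiv:2210.06591, 2022.

J. Guckenheimer. Sensitive dependence to initial conditions for one dimensional maps. *Comm. Math. Phys.* 70, 1979.

S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. arXiv:1902.06853, 2019.

R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40, 1969.

A. Joudaki and T. Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107, 2024.

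L. Kong and M. Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. arXiv:2002.06189, 2020.

S. Y. Meng, A. Orvieto, D. Y. Cao and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.

M. Misiurewicz. Absolutely continuous measures for certain maps of an interval. *Publ. Math. IHÉS* 53, 1981.

C. Paquette, K. Lee, F. Pedregosa and E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. arXiv:2102.04396, 2021.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

C. Schmid and J. M. Murray. Stochastic learning flow: moment equations for stochastic gradient descent at finite step size. arXiv:2611.00473, 2026.

D. Singer. Stable orbits and bifurcation of maps of the interval. *SIAM J. Appl. Math.* 35, 1978.

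## A The update rule

Proposition 2 follows from the next lemma by induction on $t$.

**Lemma 9.** *Under Assumptions 1 and 2, $G$ is a continuous map from $\mathbb S$ to $\mathbb S$. For every compact $\mathbb K\subset\mathbb S$ and every $\varepsilon>0$,*

$$\sup_t\ \mathbb P\Big(\overline\Psi^{(t)}\in\mathbb K,\ \big\|\overline\Psi^{(t+1)}-G(\overline\Psi^{(t)})\big\|>\varepsilon\Big)\to0 .$$

*Proof.* Both terms of (5) are positive semidefinite and $S_i>0$, so $G(\mathbb S)\subset\mathbb S$.

For fixed $y$, the map $r\mapsto g(y,rZ)$ is continuous from $(0,\infty)$ to $L^2$. This is clear for continuous functions of compact support. It extends by approximation, because for $r\in[r_0,r_1]$ the density of $rZ$ is at most $r_1/r_0$ times that of $r_1Z$. Together with (4), this shows that

$$\Psi\mapsto\mathbb E_Z\big[Zg(y_i,\sqrt{\Psi_{ii}}Z)\big]\qquad\text{and}\qquad\Psi\mapsto\mathbb E_U\big[g(y_i,U_i)g(y_j,U_j)\big]$$

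are continuous. On $\mathbb K$ they are bounded by a multiple of $1+\sum_iB(y_i)^2$. Hence $G$ is continuous. By the uniform law of large numbers for continuous dominated families on a compact set (Jennrich, 1969), the averages of these functions over the data rows converge uniformly on $\mathbb K$. This uniformity allows the features to depend on the data.

Condition on the current features $\psi_i$, with Gram matrix $\Psi\in\mathbb K$, and on the data. Let $P$ project onto the span of the features, which has dimension $n\le N$. Put $g_{ki}=g(y_{ki},v_k^\top\psi_i)$. This depends on $v_k$ only through $Pv_k$, and

$$\mathbb E[g_{ki}Pv_k]=\mathbb E_Z\big[Zg(y_{ki},\|\psi_i\|Z)\big]\,\psi_i/\|\psi_i\|.$$

The averages $d^{-1}\sum_kg_{ki}Pv_k$ and $\hat S_{ij}=d^{-1}\sum_kg_{ki}g_{kj}$ have conditional variances $O\big(d^{-2}\sum_{k,i}(1+B(y_{ki})^4)\big)$. By Chebyshev's inequality, the new features $\psi_i'$ satisfy

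$$P\psi_i'=b_i(\Psi_{ii})\psi_i+o_{\mathbb P}(1),\qquad \hat S_{ij}=\mathbb E[g(Y_i,U_i)g(Y_j,U_j)]+o_{\mathbb P}(1).$$

Now condition also on all the $Pv_k$. Along each of the $m-n$ remaining orthonormal directions, the coordinates of $(\psi_1',\dots,\psi_N')$ form an independent $\mathcal N(0,\hat S/m)$ vector. These directions contribute $\hat S+o_{\mathbb P}(1)$ to the Gram matrix. Adding the two contributions gives (5). None of the estimates depends on $t$. ∎

## B Analysis up to the threshold

We first prove the inequality (8) and check that $\delta_*$ is well defined. We then exclude overshooting (Lemma 10), deduce convergence of the diagonal (Lemma 11), and treat the correlations (Lemma 12).

*Proof of Proposition 3.* We have $2q\,\partial_q\varphi_q(z)=(z^2/q-1)\varphi_q(z)$. Assumption 2 allows differentiation of the density under the integral, so

$$2q\,\partial_q\mathbb E[W^2]=\mathbb E[(Z^2-1)W^2],\qquad 2q\,\partial_q\mathbb E[ZW]=\mathbb E[(Z^3-2Z)W].$$

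By (7),

$$2q\tilde F'+2\kappa\tilde F=\|W\|_\kappa^2+2\delta\,\mathbb E[ZW]\;\mathbb E\big[(Z^3+(\kappa-2)Z)W\big].$$

The identity in (8) follows because

$$\langle Z-h,W\rangle=(2\kappa+2)\,\mathbb E[ZW],\qquad\langle Z+h,W\rangle=2\,\mathbb E\big[(Z^3+(\kappa-2)Z)W\big].$$

By Cauchy–Schwarz, the expression is at least $(1-D)\|W\|_\kappa^2$, where

$$D=\frac{\delta\|h\|_\kappa^2}{2\kappa+2}=\frac{\delta}{2\kappa+2}\,\mathbb E\,\frac{(Z^3-3Z)^2}{Z^2+2\kappa-1}. \tag{10}$$

Equality holds for multiples of $h$, since $\langle h,Z\rangle=0$.

It remains to compute $D$. Let $I=\mathbb E[Z^2/(Z^2+2\kappa-1)]$. We have $h=Z-(2\kappa+2)Z/(Z^2+2\kappa-1)$. Taking the inner product with $h$ gives

$$\|h\|_\kappa^2=-(2\kappa+2)\,\mathbb E[Zh]=(2\kappa+2)\big((2\kappa+2)I-1\big).$$

Since $2\kappa+2=4/(1-\gamma)$ and $2\kappa-1=(1+3\gamma)/(1-\gamma)$, we have $\delta(2\kappa+2)I=(1+\delta)\Lambda$. Therefore $1-D=(1+\delta)(1-\Lambda)$. ∎

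**The threshold is well defined.** For fixed $a$, the number $\kappa$ is nonincreasing in $\delta$. By (10), $D$ is continuous and strictly increasing on $\delta>\max(0,a^2-1)$. It tends to $0$ at the left end, where $\delta\to0$ or $\kappa\to\infty$, and to infinity at the right end. So $1-\Lambda$ changes sign exactly once, from positive to negative. Since $D$ is decreasing in $a^2$, we also have $\delta_*(a)\ge\delta_*(0)$.

**Lemma 10.** *If $\delta\le\delta_*(a)$, then $F$ does not overshoot.*

*Proof.* If $\gamma\ge1$, then $F(p')\ge p'$ by (7), which excludes (3). If $\tilde g(Y,Z)=0$ almost surely, then $F(q)=\gamma q$ is nondecreasing, which also excludes (3). Assume that neither case holds.

By (8), $q^\kappa\tilde F(q)$ has a nonnegative derivative. The derivative can vanish at $q$ only if equality holds in Cauchy–Schwarz. That requires $\tilde g(Y,z)$ to be, almost surely and for almost every $z$, a fixed nonzero multiple of $h(z/\sqrt q)$. Since $h$ is continuous and has exactly one positive zero, this can happen for at most one $q$. Thus $q^\kappa\tilde F(q)$ is positive and strictly increasing.

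Suppose (3) holds, and let $x=p'/p>1$. Then

$$p^\kappa(p'-\gamma p)\le p^\kappa\tilde F(p)<p'^\kappa\tilde F(p')\le p'^\kappa(p-\gamma p').$$

Hence $\gamma x<1$ and $(x-\gamma)/(1-\gamma x)<x^\kappa$. However, for $1\le u\le x$,

$$u\frac{d}{du}\log\frac{u-\gamma}{1-\gamma u}=\frac{1-\gamma^2}{1+\gamma^2-\gamma(u+1/u)}\ge\frac{1-\gamma^2}{(1-\gamma)^2}=\kappa .$$

Integrating from $1$ to $x$ gives $(x-\gamma)/(1-\gamma x)\ge x^\kappa$, a contradiction. ∎

**Lemma 11.** *If a continuous $F:(0,\infty)\to(0,\infty)$ does not overshoot, then every orbit $(q_t)$ has a limit in $[0,\infty]$.*

*Proof.* We may assume that the orbit contains no fixed point. Call $t$ *rising* if $q_{t+1}>q_t$, and *falling* otherwise.

We claim that if $t$ is rising, then all later values exceed $q_t$. If not, let $s>t$ be the first index with $q_{s+1}\le q_t$. Then $q_s>q_t$, so there is a last index $u\in[t,s)$ with $q_u<q_s$. Now $F(q_u)\ge q_s$ and $F(q_s)\le q_t\le q_u$, which is an overshoot. By the same argument, all values after a falling time $t$ are below $q_t$.

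If the orbit is eventually monotone, we are done. Otherwise the values at rising times increase to some $p$, and the values at falling times decrease to some $p'$. Every value at a rising time is below every value at a falling time, so $0<p\le p'<\infty$. Each kind of time is followed by the other infinitely often, so continuity gives $F(p)=p'$ and $F(p')=p$. As $F$ does not overshoot, $p=p'$. ∎

**Lemma 12.** *Suppose Assumptions 2 and 3 hold, and let $i\ne j$. If $\Psi_{ii}^{(t)}\to q_i$ and $\Psi_{jj}^{(t)}\to q_j$ in $(0,\infty)$, then $\Psi^{(t)}_{ij}$ converges to a limit that depends only on $q_i$ and $q_j$. The convergence is uniform over any family of orbits whose diagonal entries converge uniformly to these values.*

*Proof.* By continuity, $q_i$ and $q_j$ are fixed points of $F_i$ and $F_j$. The correlations $w_t=\Psi^{(t)}_{ij}/(\Psi^{(t)}_{ii}\Psi^{(t)}_{jj})^{1/2}$ satisfy $w_{t+1}=H_t(w_t)$. By continuity of $G$, the maps $H_t$ converge uniformly on $[-1,1]$ to the map $H$ obtained from (5) with the diagonal fixed at $(q_i,q_j)$.

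Apply (4) conditionally on the data. It shows that $H$ is a power series with real coefficients. By Cauchy–Schwarz and the identity $q_i=b_i^2q_i+S_i$, the absolute values of these coefficients sum to at most

$$\frac{|b_ib_j|\sqrt{q_iq_j}+\sqrt{S_iS_j}}{\sqrt{q_iq_j}}\le1 .$$

Next, $\sqrt{q_iq_j}\,H(\pm1)$ is the inner product in $\mathbb R\oplus L^2$ of

$$\big(b_i\sqrt{q_i},\ g(Y_i,\sqrt{q_i}Z)\big)\qquad\text{and}\qquad\big(\pm b_j\sqrt{q_j},\ g(Y_j,\pm\sqrt{q_j}Z)\big).$$

These vectors have norms $\sqrt{q_i}$ and $\sqrt{q_j}$, and they are linearly independent by Assumption 3. So $|H(\pm1)|<1$.

It follows that $H$ is a holomorphic map of the open unit disc into itself and is not an automorphism. Moreover, $H([-1,1])\subset[-\theta,\theta]$ for some $\theta<1$. The Schwarz–Pick lemma gives $|H'(w)|(1-w^2)<1-H(w)^2$ on $(-1,1)$. By compactness, $H$ is a strict contraction of $[-\theta,\theta]$ in the metric $|dw|/(1-w^2)$. Hence $H^n$ converges uniformly on $[-1,1]$ to a constant $w_*$.

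For each fixed $n$, we have $w_{t+n}-H^n(w_t)\to0$. Letting $t\to\infty$ and then $n\to\infty$ gives $w_t\to w_*$. Every step is uniform over a family of orbits as in the statement. ∎

*Proof of Theorem 5(i).* Lemmas 10 and 11 give the limits of the diagonal entries. Suppose they are all finite. If one is zero, its row tends to zero because $\Psi^{(t)}$ is positive semidefinite. Lemma 12 covers the other entries. If all the limits are positive, the limit matrix lies in $\mathbb S$ and is fixed by continuity of $G$. Uniqueness follows from Lemma 12 applied to constant orbits. ∎

## C Analysis above the threshold

We prove Theorem 5(ii). The equality case of (8) gives a fixed point with slope below $-1$. A distant bump in the link then adds an exponential term to the diagonal map near that point. The resulting family of maps contains cycles of all periods and a chaotic member.

By translating $R$ and $Y_1$ together, we may assume $\mathbb EY_1=0$. Let $v_Y=\operatorname{Var}Y_1$. The score is $\eta(R(z)-y)R'(z)$, so the diagonal map is

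$$F_R(q)=\frac{\big(aq-\sqrt\delta M_R(q)\big)^2}{q}+S_R(q), \tag{11}$$

where

$$M_R(q)=\eta\int zRR'\,\varphi_q\,dz,\qquad S_R(q)=\eta^2\int(R^2+v_Y)(R')^2\varphi_q\,dz.$$

For the links below, these functions are holomorphic on $\operatorname{Re}q>0$.

**Step 1: an unstable fixed point.** Since $\delta>\delta_*(a)$, we have $\gamma<1$ and $\Lambda>1$. Consider the score $g_*(z)=\beta z+\theta h(z)$, with $\theta>0$ chosen so that $\tilde F(1)=1-\gamma$. Its diagonal map $F_*$ fixes $1$. Equality in (8) gives $\tilde F'(1)<-\kappa(1-\gamma)=-(1+\gamma)$, so $F_*'(1)<-1$.

Let $\chi$ be a smooth function of compact support with $0\le\chi\le1$ and $\chi(0)=1$. For $n$ and $K$ large, set

$$f_n(z)=\big(g_*(z)+1/n\big)\chi(z/n),\qquad R(z)=\Big(K+\frac2\eta\int_0^zf_n\Big)^{1/2}.$$

Then $\eta RR'=f_n$ and $\eta^2(R^2+v_Y)(R')^2=f_n^2(1+v_Y/R^2)$. Let $K\to\infty$ and then $n\to\infty$. By dominated convergence, $F_R\to F_*$ in $C^1$ near $1$.

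We may therefore fix a positive smooth $R_0$, with $R_0'$ compactly supported and $R_0'(0)\ne0$, and a point $q_0>0$ such that

$$F_{R_0}(q_0)=q_0,\qquad F_{R_0}'(q_0)=-s<-1 .$$

**Step 2: a distant bump.** Fix a nonzero smooth $\zeta\ge0$ supported in $[0,1]$. For $L$ to the right of the support of $R_0'$, put $R=R_0+u\,\zeta(\cdot-L)$ with $u\ge0$. Then $M_R=M_{R_0}+M_u$ and $S_R=S_{R_0}+S_u$, where $M_u$ and $S_u$ are the parts of the integrals over $[L,L+1]$.

Let $\epsilon=2q_0^2/L^2$. As $u$ grows, $S_u(q_0)$ increases continuously and strictly from $0$ to $\infty$. So for each $c\in\mathbb R$ there is a unique $u$, continuous in $c$, with $S_u(q_0)=\epsilon se^{-c}$. With this choice, define

$$T_{L,c}(x)=\frac{F_R(q_0+\epsilon x)-q_0}{\epsilon}.$$

We claim that, as $L\to\infty$,

$$T_{L,c}(x)\longrightarrow T_c(x):=s\,(e^{x-c}-x), \tag{12}$$

uniformly for bounded real $c$ and bounded complex $x$.

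To prove this, let $q=q_0+\epsilon x$. Uniformly for $z\in[L,L+1]$,

$$\frac{\varphi_q(z)}{\varphi_{q_0}(z)}=\Big(\frac{q_0}q\Big)^{1/2}\exp\Big(x\,\frac{z^2}{L^2}\,\frac{q_0}q\Big)\longrightarrow e^x .$$

Hence $S_u(q)=\epsilon se^{x-c}+o(\epsilon)$. The ratio is bounded, so Cauchy–Schwarz gives

$$|M_u(q)|\le C\Big(\int_L^{L+1}z^2\varphi_{q_0}(z)\,dz\Big)^{1/2}S_u(q_0)^{1/2}=o(\epsilon).$$

Finally, $F_{R_0}(q)=q_0-s\epsilon x+O(\epsilon^2)$. Substituting these three estimates in (11) proves (12). By Cauchy's estimates, the derivatives in $x$ converge as well.

**Step 3: the limiting family.** The map $T_c$ has $T_c''>0$ and critical point $c$, and

$$2T_c'T_c'''-3(T_c'')^2=-s^2\big(e^{2(x-c)}+2e^{x-c}\big)<0 .$$

Its critical orbit has three properties.

- For $c>s/(1+s)$, we have $T_c(c)=s(1-c)<c$.
- For $c=c_1$ slightly above $s/(1+s)$, we have $T_c^2(c)=T_c(c)+O\big((c-T_c(c))^2\big)<c$.
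- For $c=c_2$ large, the point $x=T_c^2(c)$ satisfies $x\ge s^2(c-1)>c$. Then $x-c\ge(1-s^{-2})x-1$, so $T_c(x)>x$ as well. This is where $s>1$ is used.

Choose a compact interval $I$ whose interior contains $T_c^k(c)$ for all $0\le k\le3$ and $c\in[c_1,c_2]$. Fix $L$ large and write $T=T_{L,c}$. By (12), for all $c\in[c_1,c_2]$, the map $T$ has $T''>0$ and negative Schwarzian derivative on $I$. It has a unique critical point $x_0\in I$, which is continuous in $c$.

Put $x_k=T^k(x_0)$. Every $x_k$ is defined and continuous in $c$, because $F_R$ maps $(0,\infty)$ into itself. For $L$ large, $x_0,\dots,x_3$ lie in $I$, and the strict inequalities above persist:

$$x_1<x_0\ \text{ on }[c_1,c_2],\qquad x_2<x_0\ \text{ at }c_1,\qquad x_3>x_2>x_0\ \text{ at }c_2 .$$

**Step 4: chaos.** Let $e_2$ be the largest parameter in $[c_1,c_2]$ at which $x_2=x_0$. There $x_3=x_1<x_2$. So there is a parameter $e_\infty\in(e_2,c_2)$ at which $x_3=x_2>x_0$.

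At $e_\infty$, the map $T$ sends both $[x_1,x_0]$ and $[x_0,x_2]$ onto $J=[x_1,x_2]$. By convexity, $T'(x_2)>(x_2-x_1)/(x_2-x_0)>1$. Theorem 1 applies, so $F_R$ is chaotic on $q_0+\epsilon J$.

**Step 5: cycles.** At $e_\infty$, we have $x_n>x_0$ for all $n\ge2$. Suppose $e_n$ is the largest parameter below $e_\infty$ at which $x_n=x_0$. There $x_{n+1}=x_1<x_0$. So there is a largest parameter $e_{n+1}\in(e_n,e_\infty)$ at which $x_{n+1}=x_0$. This defines $e_2<e_3<\cdots$.

At $e_n$, the critical point has exact period $n$, because $x_1\ne x_0$ and $e_n>e_k$ for $2\le k<n$. The cycle contains the critical point, so it has multiplier zero and is attracting. ∎

## D Analysis in finite dimensions

We prove Theorem 7.

**Norms stay bounded.** Fix an input, and let $\psi$ be its current feature, with $q=\|\psi\|^2$. Let $\xi$ be the result of step (1) with $g_0$ in place of $g$. Adding the squared mean and the variance gives

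$$\mathbb E\big[\|\xi\|^2\mid\psi\big]\le\big(a\sqrt q-\sqrt{d/m}\,\mu_0(q)\big)^2+\frac1m\mathbb E\big[g_0(\sqrt qZ)^2(Z^2+m-1)\big]\le F_0(q)+o(1)\,q .$$

Here $\mu_0(q)=\mathbb E[Zg_0(\sqrt qZ)]$, and the $o(1)$ is uniform in $q$ because $|g_0(z)|\le C|z|$.

Let $V$ be the matrix with rows $v_k^\top$. The true update differs from $\xi$ by a vector of squared norm at most $m^{-1}\|V\|_{\rm op}^2\cdot d^{-1}\sum_kB(y_{ki})^2$, which has bounded expectation. By Assumption 4(a), there are $\theta<1$ and $C'$ such that, for large $m$ and all $t$,

$$\mathbb E\,\overline\Psi_{ii}^{(t+1)}\le\theta\,\mathbb E\,\overline\Psi^{(t)}_{ii}+C' .$$

These expectations are therefore bounded uniformly in $t$ and in large $m$.

**Norms stay positive.** Fix $K$. By Assumption 4(b), the function $q\mapsto\mathbb E_Z[g(y,\sqrt qZ)^2]$ on $(0,K]$ extends continuously to $[0,K]$, and the extension has positive mean over $Y_i$ at every point. The actual value $g(y,0)^2$ at $q=0$ has positive mean too. By the uniform law of large numbers there is $c_K>0$ such that, with probability tending to one,

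$$\frac1d\sum_k\mathbb E_Z\big[g(y_{ki},\sqrt qZ)^2\big]\ge2c_K\qquad\text{for all }q\in[0,K].$$

In the proof of Lemma 9, the directions orthogonal to the features contribute $\hat S_{ii}\chi^2_{m-n}/m$ to the new squared norm. The variance bound for $\hat S_{ii}$ holds whenever the current squared norm is at most $K$. Thus

$$\sup_t\mathbb P\big(\overline\Psi^{(t)}_{ii}\le K,\ \overline\Psi^{(t+1)}_{ii}<c_K\big)\to0.$$

Combining the two bounds, for each $\varepsilon>0$ there is a compact $\mathbb K\subset\mathbb S$ with

$$\limsup_{m\to\infty}\ \sup_t\ \mathbb P\big(\overline\Psi^{(t)}\notin\mathbb K\big)\le\varepsilon. \tag{13}$$

Lemma 9 and continuity of $G$ now give, for each fixed $n$ and uniformly in $t$,

$$\overline\Psi^{(t+n)}-G^n\big(\overline\Psi^{(t)}\big)\to0\quad\text{in probability.} \tag{14}$$

**Proof of (9).** Let $\nu_m$ be the average of the laws of $\overline\Psi^{(t)}$ over $t<\tau_m$. By (13), every subsequence has a further subsequence converging weakly to a probability measure $\nu$ on $\mathbb S$. Since $\tau_m\to\infty$, equation (14) with $n=1$ shows that $\nu$ is $G$-invariant.

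By Poincaré recurrence, $\nu$-almost every $\Psi$ is a subsequential limit of its own orbit. For such a $\Psi$, the diagonal limits in Theorem 5(i) are the entries $\Psi_{ii}$, which are positive and finite. The orbit therefore converges to a fixed point, which must be $\Psi$. So $\nu(\mathcal E)=1$, and (9) follows from the portmanteau theorem.

**Unique diagonal fixed points.** The triangle inequality in $\mathbb R\oplus L^2$ gives

$$\big|\sqrt{F_i(q)}-\sqrt{F_0(q)}\big|\le\sqrt{(1+\delta)\,\mathbb EB(Y_i)^2}.$$

Hence $F_i(q)\le\theta q+C'$ for some $\theta<1$ and $C'$. Also, $F_i\ge S_i$ is bounded away from zero on every interval $(0,K]$. So each compact subset of $(0,\infty)$ lies in a compact interval $I\subset(0,\infty)$ with $F_i(I)\subset I$.

The nested intervals $F_i^n(I)$ shrink to an interval $[p,p']$ that $F_i$ maps onto itself. Suppose $p<p'$, and choose $x,x'\in[p,p']$ with $F_i(x)=p'$ and $F_i(x')=p$. If $x<x'$, then $F_i$ overshoots, contrary to Lemma 10. If $x'<x$, then $F_i$ has a fixed point in each of the disjoint intervals $[p,x']$ and $[x,p']$, contrary to uniqueness. Hence $p=p'$, and $F_i^n$ converges uniformly on $I$ to the unique fixed point.

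By Lemma 12, $G^n$ converges to a single matrix $\Psi$, uniformly on compact subsets of $\mathbb S$. Apply (13) and (14) at $t=\tau_m-n$, and let $m\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. This gives $\overline\Psi^{(\tau_m)}\to\Psi$ in probability.

**Failure above the threshold.** Take $N=1$ and the link from Theorem 5(ii) with a cycle of period two, and start on that cycle. Assumption 4(a) holds with $g_0=0$, since $|a|<1$. Assumption 4(b) holds because, in the normalisation of Appendix C, $R(0)R'(0)\ne0$. Both points of the cycle are at positive distance from $\mathcal E$. By Proposition 2, if $\tau_m\to\infty$ slowly enough, then $\overline\Psi^{(t)}$ follows the cycle for all $t<\tau_m$ with probability tending to one. So (9) fails. ∎
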